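\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\STR}{\mathsf{OPT}_{\mathrm{str}}}
\newcommand{\FZ}{S_{\mathrm{FZ}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Provably Accurate Scores for Proving\\ Machine Learning Fairness in Zero-Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FairZK proves in zero-knowledge an upper bound on the statistical parity gap of a secret model, using only the weights and two aggregated statistics of the data. Its bound has no accuracy guarantee, and every value reported for it exceeds the trivial bound of one.

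We give new scores for sigmoid models. They use the same inputs, never exceed the FairZK score, and are also proven with a linear number of field operations once a witness is known. We measure them against $\OPT$, the largest gap over all biases and all datasets with the given statistics. For logistic regression our score equals $\OPT$. For networks with one hidden layer it is within an absolute constant factor of $\OPT$. For $m$ layers of width $F$ it is at most $C^m\min\{\sqrt{\OPT},\sqrt F\cdot\OPT\}$, where $C$ is an absolute constant. We show that a constant factor is NP-hard from two hidden layers on. For the stricter notion of strong demographic parity, we obtain a factor $C^m$ at every width. No bound that uses only the Lipschitz constant of the activation has any of these guarantees.
\end{abstract}

\section{Introduction}

Lenders, hospitals and courts rely on machine learning (ML) models whose parameters are secret. The people affected need evidence that these models treat demographic groups alike. A zero-knowledge proof (ZKP) lets the owner supply such evidence while keeping the model private. A standard measure is the statistical parity gap~\cite{dwork},
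\[
\Delta_{SP}=|\E\,\hat y(x)-\E\,\hat y(x')|,
\]
where $x,x'$ are random members of the two groups and $\hat y$ is the probability of a positive decision.

Zhang, Dong, Kose, Shen and Zhang~\cite{fairzk} showed that this gap can be bounded without proving any inference. Their system, FairZK, computes a score from the weights, the difference of the group means and the ranges of the features. The proof takes a number of field operations linear in the model size. The weakness is the score itself. Although $\Delta_{SP}\le1$, the reported scores lie between $1.17$ and $2021.59$, and that paper leaves tight bounds as an open problem.

Tightness needs a target. The FairZK score does not depend on the biases or on the individual samples. Let $\OPT$ be the largest gap obtainable by varying these. It is exactly the smallest valid score with the same inputs. We ask how close to $\OPT$ an efficiently provable score can be.

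\paragraph{Our Solution.} A Lipschitz constant misses two properties of the sigmoid. A neuron saturates, so it cannot pass on a difference larger than one. It is also smooth, so variation within a group moves its mean output only to second order. We therefore track two quantities at each neuron: the mean and the mean square of the difference between the groups. The prover bounds both with a few vectors per layer, which the verifier checks through scaled spectral norms. To show accuracy, we turn a large score into biases and a three-point dataset on which the sigmoid network is unfair.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Accurate fairness scores.} We determine $\OPT$ for logistic regression (Theorem~\ref{thm:lr}). For sigmoid networks with $m\ge2$ layers of width at most $F$, our score $S$ is at most one, is at most the FairZK score, and satisfies
\[
\OPT\le S\le
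\begin{cases}
C^2\cdot\OPT & m=2,\\
C^m\min\{\sqrt{\OPT},\ \sqrt F\cdot\OPT\} & m\ge3,
\end{cases}
\]
for an absolute constant $C$. One component of $S$ is within $C^m$ of optimal for strong demographic parity (Theorem~\ref{thm:tight}).
\item \textbf{A threshold in depth.} For every fixed $m\ge3$, a constant factor is NP-hard. The supremum over biases is also needed: with the biases fixed, none of these guarantees is achievable for $m=2$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\item \textbf{Efficient ZKPs.} The bounds are proven with linearly many field operations and range checks. Rounding errors cannot affect soundness (Theorems~\ref{thm:zklr} and~\ref{thm:zk}).
\end{itemize}
Our results are theoretical, and we report no implementation. The constant $C$ from our proof is large, although the score itself does not depend on it. Our prover prepares its witness by semidefinite programming, which is polynomial time but slower than the eigendecomposition used by FairZK.

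\subsection{Related Work}

The closest work is FairZK~\cite{fairzk}, whose bounds refine those of Kose and Shen~\cite{fairgat}. Other ZKPs certify fair training~\cite{profitt}, fairness or robustness near a given input~\cite{fairproof,panda}, or fairness on sampled inferences~\cite{oath}. Luck et al.~\cite{luck} attack certificates tied to a known audit dataset and repair them with fresh samples. We know of no earlier approximation guarantee for scores computed from weights and aggregated statistics.

\paragraph{Certificates for neural networks.} The link from Lipschitz continuity to parity is due to Dwork et al.~\cite{dwork}. Semidefinite certificates with one multiplier per neuron appear in~\cite{rsl,lipsdp}, with boundedness constraints in~\cite{deepsdp}, and as diagonal rescalings in~\cite{kuang}. Our certificates belong to this family. Wang, Prakriya and Jha~\cite{geolip} used Grothendieck's inequality to approximate the formal Lipschitz constant of two-layer networks. Our problem is not homogeneous, and we need a form of that inequality that holds in probability. Results of this kind for one linear map go back to Maurey~\cite{maurey}. Our Lemma~\ref{lem:round} is a version that can be iterated through saturating layers. It adapts the truncation proof of Grothendieck's inequality~\cite{djt}, and its notion of covering is inspired by Kalton's $L$-convexity~\cite{kalton}.

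\section{Preliminaries}

Inequalities, absolute values, products and roots of vectors are entrywise, as is the absolute value $|A|$ of a matrix. We write $\|A\|$ for the spectral norm and put $\sat(v)=\min(1,|v|)$. Note that $\sat(v+v')\le\sat(v)+\sat(v')$.

\subsection{Machine Learning and Fairness}

Let $\sigma(z)=1/(1+e^{-z})$ and $L=1/4$. We use $|\sigma'|\le L$, $|\sigma''|\le2L^2$, and the identity
\begin{equation}\label{eq:id}
\sigma(z+t)-\sigma(z-t)=\frac{\sinh t}{\cosh z+\cosh t}.
\end{equation}
A deep neural network (DNN) with $m$ layers computes $h^0=x$, $z^\ell=W^{\ell-1}h^{\ell-1}+\theta^\ell$ and $h^\ell=\sigma(z^\ell)\in\mathbb R^{F_\ell}$. Here $F_m=1$ and $\hat y=h^m$. The networks of~\cite{fairzk} have biases $\theta^\ell=0$, and logistic regression is the case $m=1$. Let $F=\max_\ell F_\ell$, let $P$ be the number of weights, and put
\[
A_\ell=L\,W^{\ell-1}\qquad(1\le\ell\le m).
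\]

A dataset is a pair of nonempty finite multisets, the two groups. Throughout, $x$ and $x'$ are independent uniform samples from them. Besides $\Delta_{SP}$, we consider the strong demographic parity gap~\cite{jiang}, which averages over decision thresholds:
\[
\Delta_{\mathrm{str}}=\int_0^1\big|\Pr[\hat y(x)>t]-\Pr[\hat y(x')>t]\big|\,dt.
\]
We have $\Delta_{SP}\le\Delta_{\mathrm{str}}\le\E|\hat y(x)-\hat y(x')|$, with equality on the right if one group is a single point. For equal opportunity, restrict both groups to positive labels.

\subsection{Zero-Knowledge Proofs}

A zkSNARK is a succinct non-interactive argument that is complete, knowledge sound and zero-knowledge. We use the commit-and-prove back-end of~\cite{fairzk} as a black box. It combines sumcheck, lookups and polynomial commitments~\cite{thaler,libra,logup}. It proves constraints built from arithmetic gates, table lookups, range checks and products of committed matrices. The number of field operations is linear in the number of gates, lookups, committed values and table entries. In particular, checking a matrix product has cost linear in the sizes of the matrices~\cite{thaler}. As in~\cite{fairzk}, this count excludes the preparation of the witness.

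\section{New Scores for ML Fairness}

\subsection{Aggregated Information and the Optimal Score}

\begin{definition}
A dataset has statistics $(\delta,\Delta)$ if $\E x-\E x'=\delta$ and every sample differs from its group mean by at most $\Delta$, entrywise. For given weights and statistics, $\OPT$ and $\STR$ are the suprema of $\Delta_{SP}$ and $\Delta_{\mathrm{str}}$ over all such datasets and all biases.
\end{definition}

These are the statistics of~\cite{fairzk}. With $p_\ell=|A_\ell|\cdots|A_1|\Delta$, unrolling the DNN recursion of that paper gives its score as
\begin{equation}\label{eq:fz}
\FZ=\|\delta\|_2\prod_{k=1}^m\|A_k\|+2\sum_{\ell=1}^m\|p_\ell\|_2\prod_{k>\ell}\|A_k\|.
\end{equation}

\subsection{Warm-up: Logistic Regression}

For a weight vector $w$, let $d=|\ip{w,\delta}|$ and $r=\ip{|w|,\Delta}$. The FairZK score for this model is $(d+2r)/4$. Put $U_0=\sigma$ and
\[
U_r(c)=\max_{0\le t\le r}\frac{t\,\sigma(c-r)+r\,\sigma(c+t)}{r+t},\qquad
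\Omega(d,r)=\sup_{c\in\mathbb R}\,\big(U_r(c+d)+U_r(-c)-1\big).
\]

\begin{theorem}\label{thm:lr}
For logistic regression with any fixed bias, the supremum of $\Delta_{SP}$ over datasets with statistics $(\delta,\Delta)$ is $\Omega(d,r)$. Moreover, $\Omega(d,r)\le\tanh((d+2r)/4)<1$.
\end{theorem}

\begin{proof}
The case $w=0$ is trivial. In each group the logit is its mean plus a variable $Z$ with $\E Z=0$ and $|Z|\le r$, and the two means differ by $d$. Conversely, every such $Z$ with finite support and rational probabilities is realized by the deviations $(Z/r)\operatorname{sign}(w)\Delta$ when $r>0$. Translating both groups along $w$ shifts both means by any common amount.

By Jensen's inequality, $\E\sigma(c+Z)$ is at most the value at $c$ of the least concave majorant of $\sigma$ on $[c-r,c+r]$. Since $\sigma$ is first convex and then concave, this majorant is a possibly empty chord from the left endpoint, followed by the graph of $\sigma$. Its value at $c$ is thus one of the quotients defining $U_r(c)$. Each quotient equals $\E\sigma(c+Z)$ for a centered $Z\in\{-r,t\}$, and rational values of $t/r$ are dense. Hence $\sup_Z\E\sigma(c+Z)=U_r(c)$, and by symmetry the infimum is $1-U_r(-c)$. As $U_r$ is nondecreasing, it is best to maximize in the group with the larger mean. This gives $\Omega$.

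By~\eqref{eq:id}, $|\sigma(z)-\sigma(z')|\le\tanh(|z-z'|/4)$, and logits from the two groups differ by at most $d+2r$.
\end{proof}

\subsection{DNN Fairness}

From now on $m\ge2$. The \emph{gap} and the \emph{spread} of layer $\ell$ on a dataset are
\[
g_\ell=\E[h^\ell(x)-h^\ell(x')],\qquad
u_\ell=\sat\big(L^2\,\E[(z^\ell(x)-z^\ell(x'))^2]\big).
\]

\begin{lemma}\label{lem:local}
$\E[(h^\ell(x)-h^\ell(x'))^2]\le u_\ell$ and $|g_\ell|\le\sat(A_\ell g_{\ell-1})+u_\ell$.
\end{lemma}

\begin{proof}
The first claim holds because $\sigma$ is $L$-Lipschitz with values in $[0,1]$. For the second, fix a neuron, with inputs $z,z'$ on $x,x'$. The claim is trivial if its spread is one. Otherwise use Taylor's bound $|\E\sigma(z)-\sigma(\E z)|\le L^2\operatorname{Var}z$ in both groups, together with $\operatorname{Var}z+\operatorname{Var}z'\le\E[(z-z')^2]$ and $|\sigma(\E z)-\sigma(\E z')|\le\sat(L\,\E[z-z'])$.
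\end{proof}

One semidefinite program will handle both inequalities.

\begin{definition}\label{def:chain}
Fix a chain of matrices $B_1,\dots,B_m$ of compatible sizes, nonnegative vectors $s_0,\dots,s_{m-1}$ called sources, and nonnegative vectors $\pi_1,\dots,\pi_m$ called prices. A trajectory consists of matrices $X_0,\dots,X_{m-1}\succeq0$ and vectors $u_1,\dots,u_m$ such that, with $u_0=0$,
\[
\diag X_{\ell-1}\le u_{\ell-1}+s_{\ell-1},\qquad
0\le u_\ell\le\min\big(1,\diag(B_\ell X_{\ell-1}B_\ell^T)\big)\qquad(1\le\ell\le m).
\]
Its value is $\sum_\ell\ip{\pi_\ell,u_\ell}$. A certificate consists of nonnegative vectors $a_\ell,b_\ell,c_{\ell-1}$ such that, with $c_m=0$,
\begin{equation}\label{eq:cert}
a_\ell+b_\ell\ge\pi_\ell+c_\ell,\qquad B_\ell^T\diag(b_\ell)B_\ell\preceq\diag(c_{\ell-1})\qquad(1\le\ell\le m).
\end{equation}
Its cost is $\sum_\ell\|a_\ell\|_1+\sum_\ell\ip{c_\ell,s_\ell}$.
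\end{definition}

\begin{lemma}\label{lem:dual}
The maximum value of a trajectory equals the infimum cost of a certificate.
\end{lemma}

\begin{proof}
By~\eqref{eq:cert}, $\ip{\pi_\ell+c_\ell,u_\ell}\le\|a_\ell\|_1+\ip{c_{\ell-1},u_{\ell-1}+s_{\ell-1}}$. Summing over $\ell$ shows that no value exceeds any cost. The two programs are semidefinite duals: $a,b$ are the multipliers of the two upper bounds on $u$, and $c$ is that of the bound on $\diag X$. Choosing the variables large enough, from layer $m$ downwards, gives a strictly feasible certificate. By Slater's condition there is no duality gap.
\end{proof}

We use two chains. Let $\pi^{\mathrm{out}}=(0,\dots,0,1)$ price only the output.
\begin{itemize}
\item The \emph{spread chain} is $([A_1\delta\mid A_1],A_2,\dots,A_m)$, with $s_0=(1,2\Delta^2)$ and all other sources zero. The tuples $u$ of its trajectories form a compact convex set $\U$. Put $\Psi(\pi)=\max_{u\in\U}\sum_\ell\ip{\pi_\ell,u_\ell}$.
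\item The \emph{gap chain} is $(A_1\delta,A_2,\dots,A_m)$, with prices $\pi^{\mathrm{out}}$. For a certificate $\Cert$ of this chain, put
\[
\kappa(\Cert)=c_0+\sum_\ell\|a_\ell\|_1,\qquad
\pi(\Cert)=\big(\sqrt{c_1},\dots,\sqrt{c_{m-2}},\,|A_m|^T,\,1\big).
\]
\end{itemize}
Our fairness score is $S=\min(S_1,S_2)$, where
\begin{equation}\label{eq:score}
S_1=\sqrt{\Psi(\pi^{\mathrm{out}})},\qquad
S_2=\inf_{\Cert}\Big(\sqrt{\kappa(\Cert)}+\Psi(\pi(\Cert))\Big).
\end{equation}

\begin{lemma}\label{lem:sound}
$\OPT\le\STR\le S_1\le1$ and $\OPT\le S_2$.
\end{lemma}

\begin{proof}
Fix biases and a dataset. Let $X_0$ be the second moment matrix of $(1,x-x'-\delta)$, and let $X_\ell$ be that of $h^\ell(x)-h^\ell(x')$. Independence gives $\diag X_0\le s_0$. By Lemma~\ref{lem:local}, these matrices and the spreads form a trajectory, so $u\in\U$. Hence $\Delta_{\mathrm{str}}\le\sqrt{u_m}\le S_1\le1$.

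Now fix a certificate $\Cert$ of the gap chain $(B_\ell)$. Put $N_\ell(v)=\ip{c_\ell,v^2}^{1/2}$ for $\ell<m$, and $N_m(v)=|v|$. For every vector $v$, \eqref{eq:cert} gives
\begin{equation}\label{eq:step}
N_\ell(\sat(B_\ell v))^2\le\|a_\ell\|_1+N_{\ell-1}(v)^2.
\end{equation}
Replace $g_0=\delta$ by the scalar $1$, so that $|g_\ell|\le\sat(B_\ell g_{\ell-1})+u_\ell$ for all $\ell\ge1$. We have $N_\ell(u_\ell)\le\ip{\sqrt{c_\ell},u_\ell}$, and $\sqrt{\alpha+(\beta+\gamma)^2}\le\sqrt{\alpha+\beta^2}+\gamma$ for $\alpha,\beta,\gamma\ge0$. Induction then gives, for $\ell\le m-2$,
\[
N_\ell(g_\ell)\le\Big(c_0+\sum_{k=1}^{\ell}\|a_k\|_1\Big)^{1/2}+\sum_{k=1}^{\ell}\ip{\sqrt{c_k},u_k}.
\]
Write $g_{m-1}=v+v'$ with $|v|\le\sat(B_{m-1}g_{m-2})$ and $|v'|\le u_{m-1}$. Then
\[
|g_m|\le\sat(A_mv)+|A_m|u_{m-1}+u_m.
\]
Two uses of~\eqref{eq:step} give $\sat(A_mv)^2\le\|a_m\|_1+\|a_{m-1}\|_1+N_{m-2}(g_{m-2})^2$. Together these inequalities yield $|g_m|\le\sqrt{\kappa(\Cert)}+\Psi(\pi(\Cert))$.
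\end{proof}

\subsection{Accuracy of the Score}

We compare both $S$ and $\OPT$ with an idealized network, in which a neuron with input $z$ may output any number of magnitude at most $\sat(z)$. For a function $\Phi$ on nonnegative vectors, define
\[
(A^*\Phi)(t)=\max_{|e|\le t}\Phi(\sat(Ae)).
\]
Call $\Phi$ \emph{tame} if it is nonnegative, continuous and nondecreasing, and if $\Phi(t_1+\dots+t_K)\le K^2\max_i\Phi(t_i)$ for all $K$. A vector $e$ with $|e|\le\sum_it_i$ splits as $\sum_ie_i$ with $|e_i|\le t_i$. Therefore $A^*$ preserves tameness, and it preserves subadditivity of tame functions. For $1\le k\le m$, define backwards down to layer $1$
\[
V_m(t)=t,\quad V_{\ell-1}=A_\ell^*V_\ell,\qquad\qquad
Q^k_k(t)=V_k(t^2),\quad Q^k_{\ell-1}=A_\ell^*Q^k_\ell .
\]
The function $V_\ell$ measures how much of a gap at layer $\ell$ can reach the output. The function $Q^k_\ell$ does the same for variation within a group that turns into a gap at layer $k$. Each $V_\ell$ is subadditive and tame. Each $Q^k_\ell$ is tame, because $(\sum_it_i)^2\le K\sum_it_i^2$. Also $Q^k_\ell(t)\le V_\ell(t)$ whenever $t\le1$.

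The next lemma shows that biases can imitate one idealized layer.

\begin{lemma}\label{lem:bias}
Take the groups $\{x_1,x_2\}$ and $\{x_0\}$, and fix the biases below layer $\ell$. Put $z_i=z^\ell(x_i)$ and
\[
t_\ell=\max\Big(\sat\big(L(\tfrac{z_1+z_2}2-z_0)\big),\ \sat\big(L(z_1-z_2)\big)^2\Big),
\]
which does not depend on $\theta^\ell$. If $\ell<m$ and $\Phi$ is tame, some $\theta^\ell$ gives $\Phi(t_{\ell+1})\ge(A_{\ell+1}^*\Phi)(t_\ell)/400$. If $\ell=m$, some $\theta^m$ gives $|g_m|\ge t_m/20$.
\end{lemma}

\begin{proof}
Fix a neuron and write its three inputs as $\theta$ and $\theta+\mu\pm\rho$, where $\theta$ is free. Its gap is
\[
\gamma(\theta)=\tfrac12\sigma(\theta+\mu+\rho)+\tfrac12\sigma(\theta+\mu-\rho)-\sigma(\theta).
\]
We have $\gamma(\pm\infty)=0$ and $|\gamma(-\mu)|=\frac12\tanh(|\mu|/2)\ge0.48\sat(L\mu)$. By~\eqref{eq:id}, $\beta(z)=\sigma(z+1)-\sigma(z-1)$ is even and decreasing in $|z|$. One of $|\mu\pm\rho|$ is at least $|\rho|$, so
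\begin{align*}
\gamma(-1)-\gamma(1)&=\beta(0)-\tfrac12\beta(\mu+\rho)-\tfrac12\beta(\mu-\rho)\ \ge\ \tfrac12(\beta(0)-\beta(\rho))\\
&=\frac{\tanh(1/2)}2\cdot\frac{\cosh\rho-1}{\cosh\rho+\cosh1}\ \ge\ \frac{0.23\,\rho^2}{\rho^2+5.1}\ \ge\ 0.101\sat(2L\rho)^2 .
\end{align*}
Thus the gap of neuron $j$ ranges over an interval of length at least $0.101\,t_{\ell,j}$. Neurons have separate biases. So every $e$ with $|e|\le t_\ell$ equals $10(g-g')$ for two attainable gap vectors $g,g'$. This settles $\ell=m$.

For $\ell<m$, take $e$ attaining $(A_{\ell+1}^*\Phi)(t_\ell)$. Then $\sat(A_{\ell+1}e)\le10\sat(A_{\ell+1}g)+10\sat(A_{\ell+1}g')$. Apply tameness with $K=20$, and note that $t_{\ell+1}\ge\sat(A_{\ell+1}g_\ell)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $1\le k\le m$ and $|v|\le2\Delta$. Then $V_1(\sat(A_1\delta))$ and $Q^k_1(\sat(A_1v))$ are at most $400^m\,\OPT$, and $V_1(\sat(A_1v))\le400^m\,\STR$.
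\end{lemma}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:bias} at every layer to the groups $\{\delta,\delta\}$ and $\{0\}$, with $\Phi=V_{\ell+1}$. The total loss is $20\cdot400^{m-1}$.

Let $x_{1,2}=\delta\pm v/2$. The dataset $D=(\{x_1,x_2\},\{0\})$ has statistics $(\delta,\Delta)$. Choose the biases below layer $k$ by applying Lemma~\ref{lem:bias} to the auxiliary groups $\{x_1,x_1\}$ and $\{x_2\}$, with $\Phi=Q^k_{\ell+1}$. This gives
\[
V_k\big(\sat(L(z^k(x_1)-z^k(x_2)))^2\big)\ge400^{-(k-1)}Q^k_1(\sat(A_1v)).
\]
Choose the remaining biases by applying the lemma to $D$, with $\Phi=V_{\ell+1}$. This proves the second bound.

For the third, use the auxiliary groups at every layer, with $\Phi=V_{\ell+1}$. On $D$ we have $\Delta_{\mathrm{str}}\ge|\hat y(x_1)-\hat y(x_2)|/2$.
\end{proof}

It remains to pass from trajectories to the idealized network. We cannot expect one vector to match a trajectory at all neurons. We ask only for a random vector that matches it at each neuron with high probability.

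\begin{definition}
A vector $t\ge0$ is $(\Phi,\Theta)$-covered if there is a random vector $\hat t\ge0$ with $\Phi(\hat t)\le\Theta$ almost surely and $\Pr[\hat t_j<t_j]\le2^{-9}$ for every $j$.
\end{definition}

We use three facts for tame $\Phi$. A nonnegative vector below a covered vector is covered. A covered scalar $t$ has $\Phi(t)\le\Theta$. Finally, a sum of two $(\Phi,\Theta)$-covered vectors is $(\Phi,16\Theta)$-covered, as one sees by adding two independent copies of each cover.

\begin{lemma}\label{lem:round}
Let $\Phi$ be tame, $X\succeq0$ and $C_1=2800^2$. If $t=\sqrt{\diag X}$ is $(A^*\Phi,\Theta)$-covered, then $\sat\big(\sqrt{\diag(AXA^T)}\big)$ is $(\Phi,C_1\Theta)$-covered.
\end{lemma}

\begin{proof}
Let $\hat t$ be the cover and $J=\{j:\hat t_j\ge t_j\}$. Put $\Sigma_0=X$. For $k\ge0$, let $G_k\sim N(0,\Sigma_k)$ be independent of $\hat t$ and of the other Gaussian vectors. Obtain $T_k$ from $G_k$ by clipping coordinate $j$ at $\pm10\cdot16^{-k}t_j$ and setting the coordinates outside $J$ to zero. The same set $J$ is used for every $k$. Put $R_k=G_k-T_k$ and $\Sigma_{k+1}=\E[R_kR_k^T]$.

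We claim that $\diag\Sigma_k\le256^{-k}t^2$. Since $(|y|-M)_+\le y^2/(4M)$ and a standard Gaussian has fourth moment $3$, the claim for $k$ gives
\[
\E R_{k,j}^2\le\big(2^{-9}+\tfrac3{1600}\big)\,256^{-k}t_j^2\le256^{-k-1}t_j^2 .
\]
Define $e=\frac1{20}\sum_{k\ge0}8^kT_k$. It is supported on $J$ and satisfies $|e|\le t$. So $|e|\le\hat t$, and $\Phi(\sat(Ae))\le\Theta$.

Fix a row $\alpha$ of $A$, put $\lambda_k=\sqrt{\alpha\Sigma_k\alpha^T}$, and assume $\lambda_0>0$. By the claim, $8^k\lambda_k\to0$. Choose $k$ maximizing $8^k\lambda_k$. Then $8^k\lambda_k\ge\lambda_0$ and $\lambda_{k+1}\le\lambda_k/8$. We have $\Pr[|\alpha G_k|\ge\lambda_k/2]\ge0.6$, and Markov's inequality gives $\Pr[|\alpha R_k|\ge\lambda_k/4]\le1/4$. Hence $|8^k\alpha T_k|\ge\lambda_0/4$ with probability at least $1/3$. Given $J$ and $G_k$, the sum of the other terms of $\alpha e$ is symmetric. Therefore
\[
\Pr[\,|\alpha e|\ge\lambda_0/80\,]\ge1/6 .
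\]
Take $35$ independent copies $e_i$ of $e$. Since $(5/6)^{35}<2^{-9}$, the vector $80\sum_i\sat(Ae_i)$ is large enough at each coordinate with the required probability. It is a sum of $2800$ vectors on which $\Phi\le\Theta$, so tameness completes the proof.
\end{proof}

\begin{theorem}\label{thm:tight}
There is an absolute constant $C$ with the following property. For all $m\ge2$, all weights and all statistics, with $n=F_1+\dots+F_{m-2}$,
\[
\OPT\le S\le C^m\min\big\{\sqrt{\OPT},\ (1+\sqrt n)\,\OPT\big\},\qquad
\STR\le S_1\le C^m\,\STR .
\]
The bound $C^m\sqrt{\OPT}$ holds for $S_1$ as well. For one hidden layer $n=0$, so $S\le C^2\,\OPT$.
\end{theorem}

\begin{proof}
The lower bounds are Lemma~\ref{lem:sound}. Put $\Theta=4(400C_1)^m\OPT$ and $\Theta'=(16C_1)^m\Theta$.

\emph{Step 1: the spread chain.} Let $B_1=[A_1\delta\mid A_1]$. If $|e|\le\sqrt{s_0}$, then $\sat(B_1e)\le\sat(A_1\delta)+\sat(A_1v)$ for some $|v|\le2\Delta$. Lemma~\ref{lem:lower}, tameness and $Q_1^k\le V_1$ give $(B_1^*Q^k_1)(\sqrt{s_0})\le4\cdot400^m\OPT$. The vector $\sqrt{s_0}$ covers itself. Applying Lemma~\ref{lem:round} $k$ times along a trajectory shows that $\sqrt{u_k}$ is $(Q_k^k,\Theta)$-covered. Squaring the cover, we obtain
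\begin{equation}\label{eq:cov}
u_k\text{ is $(V_k,\Theta)$-covered, for all $u\in\U$ and all $k$.}
\end{equation}
For $k=m$ this says $u_m\le\Theta$, so $S_1\le\sqrt\Theta$. The same argument with $V_\ell$ in place of $Q^m_\ell$ gives $S_1\le4(400C_1)^m\STR$.

If $\Theta'\ge1$, then $S\le1\le\Theta'$ and we are done. So assume $\Theta'<1$. Apply Lemma~\ref{lem:round} to~\eqref{eq:cov} with $k=m-1$ and $X=ee^T$, where $e=\operatorname{sign}(A_m^T)\,u_{m-1}$. This gives $\sat(|A_m|u_{m-1})\le C_1\Theta<1$, and so
\begin{equation}\label{eq:last}
|A_m|u_{m-1}+u_m\le2\Theta'\qquad(u\in\U).
\end{equation}

\emph{Step 2: the gap chain.} Fix $\bar u\in\U$. Give the gap chain the source $s_0=1$ and any sources $s_\ell\le\bar u_\ell^2$ for $\ell\ge1$, and let $(X,u')$ be a trajectory. Put $V_0=(A_1\delta)^*V_1$. We show that $\sqrt{\diag X_\ell}$ is $(V_\ell,(16C_1)^\ell\Theta)$-covered. For $\ell=0$ this follows from Lemma~\ref{lem:lower}. For the induction step use $\sqrt{\diag X_\ell}\le\sqrt{u'_\ell}+\bar u_\ell$. The first term is covered by Lemma~\ref{lem:round} and the second by~\eqref{eq:cov}. One more use of Lemma~\ref{lem:round} gives $u'_m\le\Theta'^2$.

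\emph{Step 3: one certificate for all spreads.} Let $I$ be the set of neurons in layers $1,\dots,m-2$ whose coordinate is not identically zero on $\U$. Choose $u^*\in\U$ for which $\prod_{j\in I}u^*_j$ exceeds $8/9$ of its maximum. Then
\begin{equation}\label{eq:center}
\sum_{j\in I}u_j/u^*_j\le2n\qquad(u\in\U).
\end{equation}
Otherwise, with $\eta=1/(4n)$, moving to $(1-\eta)u^*+\eta u$ would multiply the product by at least $(1-\eta)^n(1+2n\eta)\ge9/8$.

For $u\in\U$, use the sources $s_0=1$, $s_j=u_ju^*_j$ for $j\in I$, and zero elsewhere. Step 2 applies with $\bar u=(u+u^*)/2$. By Lemma~\ref{lem:dual},
\[
\inf_{\Cert}\Big(\kappa(\Cert)+\sum_{j\in I}c_ju_ju^*_j\Big)\le\Theta'^2 .
\]
This expression is affine in each of $\Cert$ and $u$. Both range over convex sets, and $\U$ is compact. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\inf_{\Cert}\Big(\kappa(\Cert)+\max_{u\in\U}\sum_{j\in I}c_ju_ju^*_j\Big)\le\Theta'^2 .
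\end{equation}
By~\eqref{eq:center} and Cauchy--Schwarz, $\sum_{j\in I}\sqrt{c_j}\,u_j\le(2n\sum_{j\in I}c_ju_ju^*_j)^{1/2}$. Combining this with~\eqref{eq:last} and~\eqref{eq:minimax} yields $S_2\le(3+\sqrt{2n})\,\Theta'$.
\end{proof}

The constant factor for one hidden layer cannot be extended, and the biases cannot be removed from the definition of $\OPT$. We prove this in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
\emph{(a)} Fix $m\ge3$ and $\gamma>0$. Approximating $\OPT$ within any constant factor is NP-hard. No polynomial-time algorithm achieves the factor $2^{(\log F)^{1-\gamma}}$ unless NP has quasi-polynomial-time algorithms.

\emph{(b)} Suppose the biases are given and only the dataset varies. For $m=2$, it is NP-hard to distinguish a worst-case gap of at least $1/3$ from one of at most $2^{-F}$.
\end{theorem}

\subsection{Improvements over FairZK}

\begin{lemma}\label{lem:dom}
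$S\le S_1\le\|\delta\|_2\prod_k\|A_k\|+\sqrt2\,p_m\le\FZ$.
\end{lemma}

\begin{proof}
Take a trajectory of the spread chain and factor $X_\ell=Y_\ell Y_\ell^T$. We show that $\sqrt{u_\ell}\le v_\ell+\sqrt2\,p_\ell$ for some $v_\ell\ge0$ with $\|v_\ell\|_2\le\|\delta\|_2\prod_{k\le\ell}\|A_k\|$. For $\ell=1$, take $v_1=|A_1\delta|$ and apply the triangle inequality to the rows of $Y_0$. Given the claim for $\ell$, split $Y_\ell=Y'+Y''$, with row lengths at most $v_\ell$ and $\sqrt2\,p_\ell$ respectively. Let $v_{\ell+1}$ list the row lengths of $A_{\ell+1}Y'$. Then $\|v_{\ell+1}\|_2\le\|A_{\ell+1}\|\|v_\ell\|_2$, and the row lengths of $A_{\ell+1}Y''$ are at most $\sqrt2\,p_{\ell+1}$. Finally, compare with~\eqref{eq:fz}.
\end{proof}

The following examples have $\delta=0$ and $\Delta=\mathbf 1$. In the first two, $m=2$ and all widths are one. There, any bound valid for all $L$-Lipschitz activations is at least $|A_1A_2|$. To see this, take the activations $Lz$ and $L|z|$, and the groups $\{-1,1\}$ and $\{0\}$.
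\begin{enumerate}
\item \textbf{Saturation.} For $(A_1,A_2)=(\epsilon^{-2},\epsilon)$, every such bound is at least $1/\epsilon$, while $S_1\le\epsilon$.
\item \textbf{Smoothness.} For $(A_1,A_2)=(\epsilon,1)$, every such bound is at least $\epsilon$, while $S_2\le4\epsilon^2$.
\item \textbf{Cancellation.} Let $A_1=\dots=A_{m-1}$ be a Hadamard matrix divided by $\sqrt F$, and let $A_m=\epsilon\mathbf 1^T/F$. Taking traces along a trajectory gives $S_1\le\sqrt2\,\epsilon$, while $\FZ\ge2\epsilon F^{(m-1)/2}$.
\end{enumerate}

\paragraph{Other activations.} If the constraint $u_\ell\le1$ is dropped, $S_1$ bounds the gap for every $L$-Lipschitz activation, including ReLU. Lemma~\ref{lem:dom} and the third example do not use that constraint, so they still apply. We claim Theorem~\ref{thm:tight} only for the sigmoid, the activation with which the scores in~\cite{fairzk} were evaluated.

\section{Efficient zkSNARKs for the New Scores}

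\subsection{Setting and Threat Model}

An untrusted owner commits to the weights. The architecture, the statistics and a claimed bound $\tau$ are public. The owner must convince an untrusted client that $\OPT\le\tau$. If the statistics come from a private dataset, the protocol of~\cite{fairzk} for computing them applies unchanged.

Weights and statistics are multiples of $2^{-q}$ of magnitude at most $2^q$. For an accuracy $0<\epsilon<1$, put $\omega=m(q+\log F)+\log(1/\epsilon)$. All committed values are range-checked fixed-point numbers of $O(\omega)$ bits. Our constraints have constant degree, so a prime field of $O(\omega)$ bits evaluates them exactly.

\subsection{A Gadget for Matrix Inequalities}

To prove $B^T\diag(b)B\preceq\diag(c)$, the prover commits to positive vectors $\alpha,\beta$ with $\alpha^2\ge b$ and $\beta^2c\ge1$, and to $N=\diag(\alpha)B\diag(\beta)$. It suffices to show $\|N\|\le1$, since then
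\[
B^T\diag(b)B\preceq B^T\diag(\alpha^2)B\preceq\diag(\beta^{-2})\preceq\diag(c).
\]
Transpose $N$ if it has more columns than rows. The prover commits to square matrices $R,E$ and proves
\[
I=N^TN+R^TR+E,\qquad E_{ii}\ge\sum_{j\ne i}|E_{ij}|\quad\text{for all }i.
\]
The matrix $E$ is symmetric and diagonally dominant, so $E\succeq0$ and $\|N\|\le1$ exactly. The number of constraints is linear in the size of $B$. Certifying definiteness by an approximate Cholesky factor is standard in verified numerics~\cite{rump}.

\subsection{zkSNARKs for ML Models}

\subsubsection{Logistic Regression Fairness}

A public table lists the points $(d',r')$ of the $\epsilon$-grid covering $[0,16/\epsilon^2]^2$. Each comes with an upper estimate of $\Omega(d',r')$ of error at most $\epsilon/4$. One more entry has the largest representable $d',r'$ and estimate $1$. The prover computes $d,r$ inside the proof, looks up a hidden entry with $d\le d'$ and $r\le r'$, and shows that its estimate is at most $\tau$.

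\begin{theorem}\label{thm:zklr}
This protocol is a zkSNARK whose relation implies $\OPT\le\tau$. An honest prover succeeds whenever $\tau\ge\OPT+\epsilon$, with $O(F)+\mathrm{poly}(1/\epsilon)$ field operations and range checks.
\end{theorem}

\begin{proof}
The function $\Omega$ is nondecreasing in both arguments, which gives soundness. Shifting and rescaling $Z$ shows that it is $\frac14$-Lipschitz in $d$ and $\frac12$-Lipschitz in $r$. This gives completeness inside the grid. Outside it $\Omega\ge1-\epsilon$. Indeed $\Omega(d,0)=\tanh(d/4)$, and $c=0$, $t=\sqrt r$ give $\Omega(0,r)\ge1-4/\sqrt r$. The table is computed by grid search, since the objective is Lipschitz and is exponentially small in $|c|-d-r$. The other properties are those of the back-end.
\end{proof}

\subsubsection{DNN Fairness}

\begin{protocol}\label{prot}
The prover commits to three certificates, prices $\pi$, and numbers $\tau_1,\tau_2,\tau_3\ge0$. Checking~\eqref{eq:cert} with the gadget above, it proves the following about the committed weights.
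\begin{enumerate}
\item The first is a certificate of the spread chain for $\pi^{\mathrm{out}}$, of cost at most $\tau_1^2$.
\item The second is a certificate $\Cert$ of the gap chain with $\kappa(\Cert)\le\tau_2^2$ and $\pi\ge\pi(\Cert)$. Square roots are compared by squaring.
\item The third is a certificate of the spread chain for $\pi$, of cost at most $\tau_3$.
\item $\min(\tau_1,\tau_2+\tau_3)\le\tau$.
\end{enumerate}
\end{protocol}

\begin{theorem}\label{thm:zk}
Protocol~\ref{prot} is a zkSNARK whose relation implies $\OPT\le S\le\tau$. In time polynomial in $P$, $q$ and $\log(1/\epsilon)$, an honest prover finds a witness for every
\[
\tau\ge\epsilon+\min\big\{1,\ \FZ,\ C^m\sqrt{\OPT},\ C^m(1+\sqrt n)\,\OPT\big\}.
\]
Given the witness, the proof takes $O(P)$ field operations and range checks.
\end{theorem}

\begin{proof}
The constraints are evaluated exactly, so an extracted witness satisfies them over the reals. Lemma~\ref{lem:dual} gives $S_1\le\tau_1$ and $S_2\le\tau_2+\tau_3$, and Lemma~\ref{lem:sound} gives $\OPT\le S$. Appendix~\ref{app:find} shows how to find the certificates behind Theorem~\ref{thm:tight} and Lemma~\ref{lem:dom}, with additive loss $\epsilon$. The gadget is called three times per layer, and there are $O(P)$ other constraints. The remaining properties are those of the back-end.
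\end{proof}

Running only Step 1, with $\tau_1$ public, proves $\STR\le\tau_1$. An honest prover succeeds for every $\tau_1\ge C^m\STR+\epsilon$.

\paragraph{Leakage.} The client learns the architecture and $\tau$. The certificates stay hidden, as does the choice between the two bounds.

\section{Conclusion}

Weights and aggregated statistics suffice for fairness scores of proven accuracy. For sigmoid models, the optimal score has an explicit formula with no hidden layer, has a constant-factor approximation with one, and has none with two or more unless $\mathrm P=\mathrm{NP}$. It remains open to close the gap between $\sqrt F$ and our hardness factor, and to measure the new scores on trained models.

\begin{thebibliography}{99}\small
\bibitem{abi} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
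\bibitem{bv} A. Bhaskara, A. Vijayaraghavan. Approximating matrix $p$-norms. \emph{SODA}, 2011.
\bibitem{djt} J. Diestel, H. Jarchow, A. Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.
\bibitem{dwork} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. \emph{ITCS}, 2012.
\bibitem{deepsdp} M. Fazlyab, M. Morari, G. J. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. \emph{IEEE Trans. Automatic Control}, 2022.
\bibitem{lipsdp} M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.
\bibitem{oath} O. Franzese et al. OATH: Efficient and flexible zero-knowledge proofs of end-to-end ML fairness. Preprint, 2024.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
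\bibitem{logup} U. Hab\"ock. Multivariate lookups based on logarithmic derivatives. Cryptology ePrint Archive, 2022.
\bibitem{jiang} R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, S. Chiappa. Wasserstein fair classification. \emph{UAI}, 2019.
\bibitem{kalton} N. J. Kalton. Convexity conditions for non-locally convex lattices. \emph{Glasgow Math. J.}, 1984.
\bibitem{fairgat} O. D. Kose, Y. Shen. FairGAT: Fairness-aware graph attention networks. \emph{ACM TKDD}, 2024.
\bibitem{kuang} S. Kuang, Y. Xu, S. Sivaranjani, X. Lin. The multiplicative Lipschitz bound as an inductive bias. arXiv:2603.28113, 2026.
\bibitem{luck} C. Luck, O. Franzese-McLaughlin, E. Masserova, A. Takahashi, A. Polychroniadou, N. Papernot. Certified in theory, broken in practice: Assumption gaps in cryptographic model certification. arXiv:2607.21839, 2026.
\bibitem{maurey} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.
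\bibitem{rsl} A. Raghunathan, J. Steinhardt, P. Liang. Certified defenses against adversarial examples. \emph{ICLR}, 2018.
\bibitem{rump} S. M. Rump. Verification of positive definiteness. \emph{BIT Numerical Mathematics}, 2006.
\bibitem{profitt} A. S. Shamsabadi et al. Confidential-PROFITT: Confidential proof of fair training of trees. \emph{ICLR}, 2023.
\bibitem{thaler} J. Thaler. Time-optimal interactive proofs for circuit evaluation. \emph{CRYPTO}, 2013.
\bibitem{geolip} Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. \emph{NeurIPS}, 2022.
\bibitem{libra} T. Xie, J. Zhang, Y. Zhang, C. Papamanthou, D. Song. Libra: Succinct zero-knowledge proofs with optimal prover computation. \emph{CRYPTO}, 2019.
\bibitem{fairproof} C. Yadav, A. Roy Chowdhury, D. Boneh, K. Chaudhuri. FairProof: Confidential and certifiable fairness for neural networks. \emph{ICML}, 2024.
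\bibitem{fairzk} T. Zhang, S. Dong, O. D. Kose, Y. Shen, Y. Zhang. FairZK: A scalable system to prove machine learning fairness in zero-knowledge. \emph{IEEE S\&P}, 2025. arXiv:2505.07997.
\bibitem{panda} Y. Zhong, B. Merbaum, T. Antonopoulos, N. Luo, C. Papamanthou, K. Sotiraki, R. Piskac. Certified but private: Scalable zero-knowledge proofs for neural network guarantees. arXiv:2608.17070, 2026.
\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Both reductions use $\delta=0$ and $\Delta=\mathbf 1$.

\paragraph{Part (a).} For a nonzero integer $k\times k$ matrix $M$, let $\mu=\max_{|v|\le1}\|Mv\|_4\ge1$. Bhaskara and Vijayaraghavan~\cite{bv} show that approximating this $\infty\to4$ norm within any constant is NP-hard. They also exclude the factor $2^{(\log k)^{1-\gamma}}$, for every $\gamma>0$, unless NP has quasi-polynomial-time algorithms.

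Let the $K=O(k^2)$ rows of $H\in\{\pm1\}^{K\times k}$ form a four-wise independent family of signs~\cite{abi}. The second and fourth moments, with H\"older's inequality, give
\[
\|e\|_2/\sqrt3\le\|He\|_1/K\le\|e\|_2 .
\]
Let $T=\sum_{ij}|M_{ij}|$, and let $\eta$ be the largest power of two not exceeding $1/(mT^2)$. Take $A_1=\eta M$, $A_2=\eta H$, $A_3=\mathbf 1^T/K$, and $A_\ell=(1)$ for $\ell>3$.

Fix any biases and dataset. Since $|x-x'|\le2$, Lemma~\ref{lem:local} and convexity give
\[
\|g_1\|_2\le\|u_1\|_2\le\eta^2\,\E\|M(x-x')\|_4^2\le4\eta^2\mu^2 .
\]
For $\ell\ge2$, every entry of $L|z^\ell(x)-z^\ell(x')|$ is at most $2\eta^2T$, so $u_\ell\le4\eta^4T^2$. Lemma~\ref{lem:local} now gives
\[
|g_m|\le\eta\|Hg_1\|_1/K+4m\eta^4T^2\le8\eta^3\mu^2.
\]

Conversely, let $v$ attain $\mu$ and put $t=(\eta Mv)^2$. Neither $A_1v$ nor $A_2t$ has an entry of magnitude above one. Hence
\[
Q_1^1(\sat(A_1v))=V_1(t)\ge\eta\|Ht\|_1/K\ge\eta^3\mu^2/\sqrt3 .
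\]
By Lemma~\ref{lem:lower}, $\OPT$ therefore equals $\eta^3\mu^2$ up to a factor depending only on $m$. Since $F=O(k^2)$, both claims follow.

\paragraph{Part (b).} Take a formula with $k$ variables and $k'$ clauses of three literals each. Put $F=2k+k'$ and $K=100F$, and give the literals of variable $i$ the values $\pm x_i$. Each variable has two hidden neurons, $\sigma(K(\pm x_i-\frac12))$. Their sum is always at most $1$, and is at most $0.6$ if $|x_i|\le\frac12$. A clause whose literal values sum to $\lambda$ has the hidden neuron $\sigma(K(\lambda+\frac54))$. Let $\Sigma$ be the sum of all hidden outputs, and put $\hat y=\sigma(K(\Sigma-k-k'+\frac14))$.

Suppose some $|x_i|\le\frac12$, or some clause has all literal values below $-\frac12$. Then $\Sigma\le k+k'-0.4$ and $\hat y\le\sigma(-0.15K)\le2^{-F}$. If the formula is unsatisfiable, this covers every $x$. A satisfying assignment $x^*\in\{\pm1\}^k$, on the other hand, has $\Sigma\ge(k+k')\sigma(K/4)\ge k+k'-0.1$. The groups $\{x^*,-x^*\}$ and $\{0\}$ then have gap at least $\frac12\sigma(0.15K)-\sigma(-0.15K)\ge\frac13$. \qed

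\subsection{Finding the Witness}\label{app:find}

Consider either chain, with sources and prices of magnitude $2^{O(\omega)}$, and a target error $\epsilon'=2^{-O(\omega)}$.

\paragraph{Bounded certificates.} Add $\zeta>0$ to every entry of every source. Put $d_0=0$ and $d_\ell=|B_\ell|(d_{\ell-1}+\mathbf 1)$, so that $d_\ell\le2^{O(\omega)}$. For each trajectory $u$ of the new program there is a trajectory $u'$ of the old one with $\sqrt{u_\ell}\le\sqrt{u'_\ell}+\sqrt\zeta\,d_\ell$. To construct it inductively, factor $X_\ell=YY^T$ and split $Y=Y'+Y''$, with row lengths at most $\sqrt{u'_\ell+s_\ell}$ and $\sqrt\zeta(d_\ell+\mathbf 1)$. Take $X'_\ell=Y'Y'^T$ and the largest allowed $u'_{\ell+1}$.

So some $\zeta=2^{-O(\omega)}$ raises the optimum by at most $\epsilon'$. A near-optimal certificate of the new program pays $\zeta\|c\|_1$, so $\|c\|_1\le2^{O(\omega)}$. We may also decrease $a_\ell,b_\ell$ until $a_\ell+b_\ell=\pi_\ell+c_\ell$. Hence restricting all entries to $2^{O(\omega)}$ loses $O(\epsilon')$. This bound is uniform over the sources in Step 3 of Theorem~\ref{thm:tight}. The minimax argument therefore gives~\eqref{eq:minimax} under the restriction, up to $O(\epsilon')$.

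\paragraph{Rounding.} Let $D=2^{O(q+\log F)}$ be at least $1+2\max_\ell\|B_\ell\|^2$. The vectors $a_\ell=\mathbf 1$, $b_\ell=2D^{m-\ell}\mathbf 1$ and $c_{\ell-1}=D^{m-\ell+1}\mathbf 1$ satisfy~\eqref{eq:cert} for zero prices with margin one. Adding a small multiple of them to a certificate costs at most $\epsilon'$ and gives every constraint a margin $2^{-O(\omega)}$. We can then round the certificate and the vectors $\alpha,\beta$ to $O(\omega)$ bits, keeping $\|N\|^2\le1-2\zeta'$ for some $\zeta'=2^{-O(\omega)}$. Take for $R$ the Cholesky factor of $(1-\zeta')I-N^TN$, with entrywise error at most $\zeta'/(4F^2)$. Each row of $E-\zeta'I$ has $\ell_1$ norm at most $\zeta'$, so the gadget accepts.

\paragraph{Search.} The prover solves four convex programs in turn.
\begin{enumerate}
\item It finds the first certificate of Protocol~\ref{prot}.
\item It finds $u^*$ by maximizing $\sum_{j\in I}\log u_j$ over $\U$.
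\item It finds $\Cert$ as in~\eqref{eq:minimax}. By Lemma~\ref{lem:dual}, the inner maximum is the least cost of a certificate for the prices $c_ju_j^*$. So this is a single semidefinite program.
\item It finds the third certificate, for the prices $\pi(\Cert)$ rounded up.
\end{enumerate}
The certificate programs have the bounding boxes and interior points constructed above. For the second program, a graph search removes the coordinates that no nonzero source reaches through nonzero entries of the chain. What remains is bounded, and small diagonal matrices $X_\ell$ give an interior point with margin $2^{-O(\omega)}$. The ellipsoid method~\cite{gls} thus solves each program to error $\epsilon'$ in polynomial time. The total loss in $\tau$ is $O(\sqrt{(n+1)\epsilon'})$, which is at most $\epsilon$ for a suitable $\epsilon'=2^{-O(\omega)}$. \qed

\end{document}
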